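\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newcommand{\tp}{\operatorname{type}}

\begin{document}

\title{Finding Hamiltonian Cycles Faster Than Collecting the Graph: Tight CONGEST Bounds for $m\ge n\log^2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case number of rounds needed to find a Hamiltonian cycle in the CONGEST model, with free local computation, over all connected graphs with $n$ nodes and at most $m$ edges. For $n\log^2 n\le m\le\binom n2$ it is $\Theta(m\log(n^2/m)/\log^2 n)$. This is a factor $\Theta(\log n)$ below the cost of collecting an optimally compressed copy of the graph at one node. The algorithm is deterministic, and it takes $o(m)$ rounds whenever $m/n\to\infty$. The lower bound holds for randomized algorithms on graphs of constant diameter, and for dense graphs it raises the known $\Omega(n^2/\log^4 n)$ to $\Omega(n^2/\log^2 n)$. In the same range of $m$, requiring the cycle to visit given nodes in a given order multiplies the worst-case complexity by $\Theta(\log\log n)$.
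\end{abstract}

\section{Introduction}

A Hamiltonian cycle (HC) of a network is a cycle that contains all its nodes. One way to compute it distributively is to send the whole graph to one node and let that node do the work. In the CONGEST model this takes $O(m)$ rounds on a graph with $n$ nodes and $m$ edges.

Chatterjee, Fathi, Pandurangan and Pham \cite{CFPP} showed that random graphs need much less. In their Upcast algorithm a small sample of the edges is sent to a root. In their other algorithms, parts of the graph are solved separately and the solutions are joined. For general graphs they observed that no nontrivial upper bound was known, and they left open whether even $O(D)+o(m)$ rounds are enough, where $D$ is the diameter. Bachrach et al.\ \cite{Bachrach} later proved a lower bound of $\Omega(n^2/\log^4 n)$ rounds on dense graphs. To our knowledge, collecting the graph has remained the fastest general method.

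Collection can be sped up a little by compression. Throughout the paper, logarithms are binary and
\[
M=m\log(n^2/m).
\]
A connected graph can be described in $O(M)$ bits, and it can be collected in $O(M/\log n)$ rounds. When $m\ge 2n$ this is optimal for collection, as one sees by joining two arbitrary graphs with a constant number of edges. Compression gives $O(n^2/\log n)$ rounds for dense graphs, but it gains only a constant factor when $m\le n^{2-\varepsilon}$.

We ask the following question. \emph{At a given density, exactly how much cheaper is it to find a Hamiltonian cycle than to collect the graph?} For $m\ge n\log^2 n$ the answer is a factor $\Theta(\log n)$.

The answer depends on the freedom to visit the nodes in any order. In the \emph{ordered} Hamiltonian cycle problem (OHC), some nodes are numbered as waypoints, and the cycle must visit them in the order of their numbers. For OHC the saving drops to $\Theta(\log n/\log\log n)$. Our main result is as follows.

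\begin{theorem}\label{thm:main}
Let $n\log^2 n\le m\le\binom n2$. In the CONGEST model with free local computation, the worst-case round complexity over connected graphs with $n$ nodes and at most $m$ edges is
\begin{align*}
&\Theta\!\left(\frac{m\log(n^2/m)}{\log^2 n}\right) &&\text{for HC,}\\
&\Theta\!\left(\frac{m\log(n^2/m)\log\log n}{\log^2 n}\right) &&\text{for OHC.}
\end{align*}
This holds for deterministic and for randomized algorithms.
\end{theorem}

Thus HC takes $\Theta(m/\log n)$ rounds for $n\log^2 n\le m\le n^{2-\varepsilon}$, and $\Theta(n^2/\log^2 n)$ rounds when the density is unrestricted.

Section \ref{sec:alg} gives the algorithm. On every connected graph it solves HC in $O(\sqrt{mn}+M/\log^2 n)$ rounds. This is $o(m)$ whenever $m/n\to\infty$, which answers the question of \cite{CFPP} for those graphs. We do not settle the case $m=O(n)$. Section \ref{sec:lb} gives the lower bounds, which hold as soon as $m/n$ exceeds a constant. Section \ref{sec:conc} lists open problems. We first fix the model and describe the earlier ideas that we use.

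\subsection{Distributed Computing Model}

The network is a simple, connected, undirected graph $G=(V,E)$ with $n\ge4$ nodes. Nodes have distinct $O(\log n)$-bit identifiers. Each node knows $n$, the number of edges and the identifiers of its neighbors. In one synchronous round a node may send $O(\log n)$ bits over each incident edge \cite{Peleg}.

We count rounds only, and place no limit on local time or memory. Our algorithm uses exhaustive local search, so it is neither ``efficient'' nor ``fully distributed'' in the sense of \cite{CFPP}.

In OHC, some $\kappa\ge0$ nodes receive the numbers $1,\dots,\kappa$ as input. A cycle through all of $V$, whose edges need not belong to $G$, is \emph{admissible} if in one of its two directions it meets these waypoints in the cyclic order $1,\dots,\kappa$. HC is the case $\kappa=0$. If $G$ contains an admissible cycle, the nodes must agree on one, and each node outputs its two edges on it. Otherwise all nodes output ``none''. A randomized algorithm may use shared coins and must succeed with probability at least $2/3$ on each input.

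For $X\subseteq V$, let $\partial X$ be the set of edges of $G$ with exactly one end in $X$. We write $[k]=\{1,\dots,k\}$. Paths are simple. Information is \emph{public} if all nodes know it.

\subsection{Other Related Work}

For random graphs, the running times of \cite{CFPP} were improved by Turau \cite{Turau} and by Ghaffari and Li \cite{GL}. Biton, Levi and Medina \cite{BLM} treat graphs of minimum degree at least $n/2$. These algorithms rely on the assumed structure of the input.

Censor-Hillel, Khoury and Paz \cite{CKP} proved the first near-quadratic CONGEST lower bounds. They compare binary addresses across a cut of logarithmic size, following \cite{ACK}. The bound of \cite{Bachrach} uses the same framework, and so do ours. The Hamiltonian construction in \cite{Bachrach} spends $\Theta(N\log N)$ nodes to address an $N\times N$ matrix. Ours spends $O(N)$ nodes, and it stores $\Omega(\log(n^2/m))$ bits per edge by means of the subset tables of the ``four Russians'' method \cite{ADKF}. Ordered Hamiltonian cycles were introduced by Ng and Schultz \cite{NS}. The idea that $r$ disjoint paths can carry a permutation, and hence $\Theta(r\log r)$ bits, is familiar from parameterized lower bounds \cite{LMS}.

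It is well known that edge connectivity speeds up communication. For example, Chandra et al.\ \cite{Chandra} broadcast $k$ messages in a $\lambda$-edge-connected graph in $O((n+k)\log n/\lambda)$ rounds. We have no connectivity assumption, and we cannot afford the logarithmic factor. We use sparse certificates \cite{NI,Thurimella}, Gomory--Hu trees \cite{GH}, optimal packet schedules \cite{LMR} and heavy paths \cite{ST}. Our tables are a form of the rank-based dynamic programming of Bodlaender, Cygan, Kratsch and Nederlof \cite{BCKN}, and the parity argument for HC in Lemma \ref{lem:rank} comes from that work.

\section{The Regional Upcast Algorithm}\label{sec:alg}

\subsection{High-Level Description}

A node that has $k$ edge-disjoint paths to a root can upcast its edges $k$ times faster than over a tree. If it has no such paths, a cut of $b<k$ edges separates it from the root. For HC, everything behind that cut can be summarized by a table of $2^{O(b)}$ bits.

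A single threshold between these two options is not enough. A sparse graph may consist of many small parts, each too poorly connected for a speedup of $\log n$ and each much smaller than its table. We therefore let the threshold depend on the size of the part. The edges inside a well-connected class of $s$ nodes travel toward the root until they meet a cut of size at most a small multiple of $\log s$. The table of that cut has at most $s$ bits and is charged to the class. Until then, the edges travel on $\Omega(\log s)$ paths. A small class gets few paths, but each of its edges can be named in $O(\log s)$ bits, and the two effects cancel.

The chosen cuts divide $V$ into regions. The leader of a region learns only the edges of that region and a sparse public subgraph. We use three standard facts.

\begin{fact}[\cite{Peleg}]\label{f:bc}
In a connected subgraph with $s$ nodes, $k$ messages can be made known to all its nodes in $O(s+k)$ rounds, using only its edges.
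\end{fact}

\begin{fact}[\cite{GH}]\label{f:gh}
Every connected graph $H$ has a weighted tree $T$ on $V(H)$ with the following properties. For each edge $uv$ of $T$, the two components of $T-uv$ form a minimum $u$--$v$ cut of $H$, whose size is the weight of $uv$. For any two nodes, the maximum number of edge-disjoint paths between them in $H$ is the least weight on the path between them in $T$.
\end{fact}

\begin{fact}[\cite{LMR}]\label{f:lmr}
Suppose that packets have prescribed paths of length at most $d$, and that at most $c$ packets use each edge. Then there is a schedule of $O(c+d)$ steps that delivers all packets and sends at most one packet over each edge per step.
\end{fact}

\subsection{Tables}

\begin{definition}
Let $\emptyset\ne X\subseteq V$. A \emph{piece} of $X$ is a set of unordered pairs of nodes of $X$. It is \emph{real} if it is a subset of $E$. A \emph{context} of $X$ is a set each of whose members is an edge of $\partial X$ or a pair of nodes of $V\setminus X$.

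For a piece $P$, the vector $\tp_X(P)$ over $\mathbb F_2$ has one coordinate for each context $R$. That coordinate is $1$ exactly when $P\cup R$ is the edge set of an admissible cycle. Let $\rho(X)$ be the dimension of the span of the types of all pieces.

A \emph{table} of $X$ is a list of types of real pieces that is a basis for the span of the types of all real pieces.
\end{definition}

The only context of $V$ is the empty set. So a table of $V$ is nonempty exactly when $G$ has an admissible cycle.

\begin{lemma}\label{lem:rank}
Let $b=|\partial X|$. Then $\rho(X)\le3^b$ for HC, and $\rho(X)\le(b+2)^{3b}$ for OHC.
\end{lemma}

\begin{proof}
If $X=V$, then $\rho(X)\le1$. Otherwise $b\ge1$. We bound the rank of the matrix whose rows are the types.

\emph{HC.} Fix $F\subseteq\partial X$ and consider the columns $R$ with $R\cap\partial X=F$. They are zero if $F=\emptyset$, so fix some $f_0\in F$. In this submatrix, the row of $P$ is zero unless $P$ is acyclic and every node of $X$ has degree two in $P\cup F$. In that case the paths through $X$ pair up the edges of $F$, and so define a perfect matching $\mu_P$ on the set $F$. In the same way, a nonzero column $R$ defines a perfect matching $\nu_R$ on $F$.

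The number $c$ of cycles in $P\cup R$ is the number of components of $\mu_P\cup\nu_R$. Consider the maps $\chi:F\to\{0,1\}$ with $\chi(f_0)=0$. Say that $\chi$ respects a matching if it is constant on each pair. Exactly $2^{c-1}$ of these maps respect both matchings, and this number is odd exactly when $c=1$. Hence the entry at $(P,R)$ is
\[
\sum_\chi[\chi\text{ respects }\mu_P]\,[\chi\text{ respects }\nu_R]\pmod2 .
\]
The submatrix therefore has rank at most $2^{|F|}$. Summing over $F$ gives $3^b$.

\emph{OHC.} If $\kappa\le2$, the problem is HC, so let $\kappa\ge3$. A \emph{run} is a maximal interval of $[\kappa]$ whose waypoints are all in $X$ or all outside $X$.

Take an entry $(P,R)$ equal to $1$. Traverse its cycle from waypoint $1$ back to waypoint $1$, in the unique direction in which the numbers increase. Let $e_1,\dots,e_j$ be the edges of $\partial X$ in the order of traversal. They cut the traversal into $j+1$ segments, which alternate between the two sides. We count waypoint $1$ in the first segment only. The waypoints of a segment have consecutive numbers and lie on one side, so they belong to one run. Label the segment with that run, or with a blank if it has no waypoint.

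The \emph{signature} of $(P,R)$ is the sequence $e_1,\dots,e_j$ together with the labels. Every run labels some segment, so there are at most $b+1$ runs. The number of signatures is thus at most $(b+1)^b(b+2)^{b+1}\le(b+2)^{3b}$.

Suppose that $(P,R)$ and $(P',R')$ have the same signature. Corresponding segments have the same ends. Taking the segments inside $X$ from the second cycle, and the other segments from the first, gives a cycle through all of $V$ with edge set $P'\cup R$. Its nonblank labels are in nondecreasing order. All segments with a given nonblank label come from the same original cycle, so the waypoints of each run are met in increasing order. Thus $P'\cup R$ is admissible and has the same signature.

The signatures therefore partition the $1$-entries into all-ones submatrices, and their number bounds the rank.
\end{proof}

From now on let
\[
q=\begin{cases}3&\text{for HC,}\\ (2\log n+2)^3&\text{for OHC.}\end{cases}
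\]
Then $\rho(X)\le q^{|\partial X|}$ whenever $|\partial X|\le2\log n$.

Suppose that $V$, the waypoints, $X$ and $\partial X$ are public. Then every node can compute the map $\tp_X$, and all nodes can agree on a basis for the span of all types. Written in that basis and padded with zero vectors, a table of $X$ takes $\rho(X)^2$ bits.

\begin{lemma}\label{lem:combine}
Let $X_1,\dots,X_k$ be disjoint nonempty subsets of $Y\ne\emptyset$, where $k\ge0$. Suppose that $V$, the waypoints, all these sets and their boundaries are public. Let $E_0$ be the set of edges of $G[Y]$ that lie inside no $X_i$.

A node that knows $E_0$ and a table of each $X_i$ can compute a table of $Y$. With each entry it can store a \emph{recipe}, consisting of a set $P_0\subseteq E_0$ and one entry from the table of each $X_i$. If real pieces $P_1,\dots,P_k$ have the types named in the recipe, then $P_0\cup\dots\cup P_k$ is a real piece of $Y$ whose type is that entry.
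\end{lemma}

\begin{proof}
Let $P_0\subseteq E_0$, let $P_i$ be any piece of $X_i$ for $i\in[k]$, and put $P=P_0\cup\dots\cup P_k$. For a context $R$ of $Y$ and $i\in[k]$, put $R_i=R\cup(P\setminus P_i)$. Each member of $R_i$ avoids $X_i$ or belongs to $\partial X_i$, so $R_i$ is a context of $X_i$. Coordinate $R$ of $\tp_Y(P)$ equals coordinate $R_i$ of $\tp_{X_i}(P_i)$. Hence, when the other pieces are fixed, $\tp_Y(P)$ is a linear function of $\tp_{X_i}(P_i)$.

Replacing the pieces one at a time shows that $\tp_Y(P)$ depends only on $P_0$ and the types of $P_1,\dots,P_k$. So the node can evaluate a recipe by using any pieces of the named types, real or not. The result is the type of a real piece of $Y$.

Every real piece of $Y$ has the form $P_0\cup\dots\cup P_k$ with all $P_i$ real. Expand the type of each $P_i$ in its table, one index at a time. This writes $\tp_Y(P)$ as a possibly empty sum of values of recipes. So it is enough to evaluate all recipes and keep a maximal independent set of values.
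\end{proof}

\subsection{The Algorithm}

The algorithm has an integer parameter $\lambda$ with $1\le\lambda\le\log n$. We define the objects that it uses. Ties are broken by fixed rules, so nodes with the same information make the same choices.

\emph{Classes.} For $i\in[\lambda]$, let $F_i$ be a maximal spanning forest of $G-E(F_1\cup\dots\cup F_{i-1})$. Put $H=F_1\cup\dots\cup F_\lambda$, and let $T$ be the tree of Fact \ref{f:gh} for $H$. Contract the edges of $T$ of weight at least $\lambda$. The vertices of the resulting tree are subsets of $V$, called \emph{classes}. Root this tree at any class.

For a class $A$, let $S_A$ be the union of the classes in its subtree, and let $b_A<\lambda$ be the weight of the edge to its parent. For the root, put $b_A=0$.

\emph{Regions.} For each class $C$, let $a(C)$ be the first class $A$ on the path from $C$ to the root, starting with $C$ itself, such that
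\begin{equation}\label{eq:mark}
q^{4b_A}\le|C|.
\end{equation}
The root satisfies (\ref{eq:mark}), so $a(C)$ exists. The classes of the form $a(C)$ are \emph{marked}; they include the root. The \emph{region} of a marked class $A$ is the union of the classes whose first marked class on the way to the root is $A$. Its \emph{leader} $\ell(A)$ is the node of $A$ with the smallest identifier.

\emph{Heavy paths.} The marked classes form a rooted tree, in which the parent of $A$ is its nearest marked proper ancestor. Among the children $A'$ of $A$ in this tree, one with the largest $|S_{A'}|$ is \emph{heavy} and is denoted by $h(A)$. The other children are \emph{light}. Put $Y_A=S_A\setminus S_{h(A)}$, or $Y_A=S_A$ if $A$ has no child.

The set $Y_A$ is the disjoint union of the region of $A$ and the sets $S_{A'}$ of its light children. The \emph{heavy path} from $A$ is $A,h(A),h(h(A)),\dots$, and the sets $Y_{A'}$ along this path partition $S_A$.

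Algorithm \ref{alg} gives the steps.

\begin{algorithm*}[tbh]
\caption{Regional Upcast}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1}
\State Compute $H$. Make $H$, the identifiers and the waypoint numbers public.
\State Every node computes the classes, regions, leaders and heavy paths.
\State Every node $v$ makes public the number $d_v$ of its neighbors in its own class.
\Statex \textbf{Phase 2}
\State Every node sends the set of its neighbors in its own class to the leader of its region, over edge-disjoint paths of $H$.
\Statex \textbf{Phase 3}
\State Run \textsc{Solve} on the root class. If the resulting table of $V$ is empty, broadcast ``none'' and stop.
\State Select the entry of this table and follow the recipes downward. Broadcast the edges in all selected sets $P_0$.
\Statex
\Function{Solve}{$A$} \Comment{$A=A_1,\dots,A_k$ is the heavy path from $A$}
\State In parallel, run \textsc{Solve}$(A')$ for all light children $A'$ of $A_1,\dots,A_k$.
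\State Broadcast the tables of these sets $S_{A'}$ inside $H[S_A]$.
\State Each $\ell(A_i)$ computes a table of $Y_{A_i}$. Broadcast these tables inside $H[S_A]$.
\State $\ell(A)$ computes a table of $S_A$ from the tables of $Y_{A_1},\dots,Y_{A_k}$.
\EndFunction
\end{algorithmic}
\end{algorithm*}

\subsection{Analysis}

\begin{theorem}\label{thm:ub}
With $\lambda=\min\{\lfloor\log n\rfloor,\lceil\sqrt{m/n}\,\rceil\}$, Algorithm \ref{alg} deterministically solves HC on every connected graph with $n$ nodes and $m$ edges in $O(\sqrt{mn}+M/\log^2 n)$ rounds. It solves OHC, for any number of waypoints, in $O(\sqrt{mn}+M\log\log n/\log^2 n)$ rounds.
\end{theorem}

We prove one lemma for each phase.

\textbf{Analysis of Phase 1:} The graph $H$ contains all the information about small cuts that we need.

\begin{lemma}\label{lem:ph1}
Phase 1 takes $O(\lambda n)$ rounds. Every edge of $G$ between two different classes belongs to $H$. For each class $A$ we have $|\partial S_A|=b_A$, and $H[S_A]$ is connected.
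\end{lemma}

\begin{proof}
Each $F_i$ is found in $O(n)$ rounds by flooding the least identifier in each component of the remaining graph and growing a breadth-first tree from that node. Since $H$ has fewer than $\lambda n$ edges, Fact \ref{f:bc} gives the time bound.

If an edge of $G$ is missing from $H$, then its ends are connected in every $F_i$. Any cut that it crosses therefore contains at least $\lambda$ edges of $H$. The cut defined by $S_A$ contains only $b_A<\lambda$ edges of $H$. Hence $\partial S_A\subseteq E(H)$ and $|\partial S_A|=b_A$. An edge between two different classes lies in some $\partial S_A$, and so it belongs to $H$.

The graph $H$ is connected, which proves the last claim for the root. For any other class, $S_A$ is the side containing $u$ of a minimum $u$--$v$ cut of $H$, for some $u$ and $v$. If $H[S_A]$ had a component not containing $u$, moving that component to the other side would give a smaller $u$--$v$ cut.
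\end{proof}

In particular, the boundary of every union of classes is public.

\textbf{Analysis of Phase 2:} Here we use the fact that (\ref{eq:mark}) fails before $a(C)$ is reached.

\begin{lemma}\label{lem:ph2}
Phase 2 can be carried out in
\[
O\!\left(n+\frac{M}{\lambda\log n}+\frac{M\log q}{\log^2 n}\right)
\]
rounds. Afterwards every leader knows the subgraph of $G$ induced by its region.
\end{lemma}

\begin{proof}
Let $v$ lie in a class $C$ of size $s$, in the region of $A$. Put
\[
k_v=\min\left\{\lambda,\ \left\lfloor\frac{\log s}{4\log q}\right\rfloor+1\right\}.
\]
Since $a(C)$ is marked, each class $A'\ne A$ on the path from $C$ to $A$ comes before $a(C)$. It violates (\ref{eq:mark}), so $b_{A'}>\log s/(4\log q)$. The edges of $T$ inside classes have weight at least $\lambda$. Thus all weights on the path of $T$ from $v$ to $\ell(A)$ are at least $k_v$. By Fact \ref{f:gh}, $H$ has $k_v$ edge-disjoint paths from $v$ to $\ell(A)$. (If $v=\ell(A)$, nothing needs to be sent.)

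The second term in the minimum is at least $1$ and at least $\log s/(4\log q)$. As $\log e\le2\log q$, it is at least $\log(es)/(6\log q)$. Hence
\begin{equation}\label{eq:k}
\frac1{k_v}\le\frac1\lambda+\frac{6\log q}{\log(es)}.
\end{equation}

The class $C$ and the number $d_v$ are public. So $v$ can name its set of neighbors in $C$ with $L_v=\lceil\log\binom{s}{d_v}\rceil$ bits. If $d_v=0$, then $L_v=0$. Otherwise $L_v\le2d_v\log(es/d_v)$, and since $s\le n$,
\[
\frac{\log(es/d_v)}{\log(es)}=1-\frac{\log d_v}{\log(es)}\le\frac{\log(en/d_v)}{\log(en)}.
\]
The function $f(x)=x\log(en/x)$ is increasing and concave on $(0,n]$. In both cases we get
\[
L_v\le2f(\deg v),\qquad \frac{L_v}{\log(es)}\le\frac{2f(\deg v)}{\log n}.
\]
By concavity, and because $n^2/m\ge2$,
\[
\sum_v f(\deg v)\le2m\log\frac{en^2}{2m}\le3M.
\]
Together with (\ref{eq:k}), this gives
\begin{equation}\label{eq:load}
\sum_v\frac{L_v}{k_v}\le\frac{6M}{\lambda}+\frac{36M\log q}{\log n}.
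\end{equation}

Node $v$ cuts its string into packets of $\lceil\log n\rceil$ bits and puts at most $\lceil L_v/(k_v\log n)\rceil$ packets on each of its paths. An edge lies on at most one path of each node. So the number of packets that use it is at most
\[
n+\frac1{\log n}\sum_v\frac{L_v}{k_v}.
\]
Every path has length less than $n$. Fact \ref{f:lmr} and (\ref{eq:load}) now give a schedule of the required length.

The paths and the numbers of packets depend only on public information. All nodes can therefore compute the same shortest schedule by exhaustive search, and the packets need no headers. After delivery, each leader knows the edges inside every class of its region. The edges between classes are already public.
\end{proof}

\textbf{Analysis of Phase 3:} Here we use the fact that (\ref{eq:mark}) holds at $a(C)$.

\begin{lemma}\label{lem:ph3}
Phase 3 produces a correct output in $O(n)$ rounds.
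\end{lemma}

\begin{proof}
Both computations in \textsc{Solve} are instances of Lemma \ref{lem:combine}. For $Y_{A_i}$, the set $E_0$ consists of edges inside the region of $A_i$ and edges between classes, so $\ell(A_i)$ knows it. For $S_A$, it consists only of edges between classes. By induction, all the tables are correct.

For each marked class $A'$, choose a class $C$ with $a(C)=A'$. Then $C\subseteq S_{A'}$ and $q^{4b_{A'}}\le|C|$. Different marked classes receive different classes $C$. Hence, for every marked $A$,
\begin{equation}\label{eq:charge}
\sum_{A'}q^{4b_{A'}}\le|S_A|,
\end{equation}
where the sum is over the marked classes in the subtree of $A$, including $A$.

A table of $S_{A'}$ takes at most $q^{2b_{A'}}$ bits. If $A'$ has a child, then $|\partial Y_{A'}|\le b_{A'}+b_{h(A')}\le2\log n$. A table of $Y_{A'}$ then takes at most
\[
q^{2b_{A'}+2b_{h(A')}}\le q^{4b_{A'}}+q^{4b_{h(A')}}
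\]
bits. By (\ref{eq:charge}), the two broadcasts of \textsc{Solve}$(A)$ contain $O(|S_A|)$ table bits in total. We can afford one message per bit, tagged with its table and position. By Fact \ref{f:bc} and Lemma \ref{lem:ph1}, these broadcasts take $O(|S_A|)$ rounds.

The recursive calls work inside disjoint node sets, each of size at most $|S_A|/2$. They can run at the same time, on a public timetable. The total time is $O(n+n/2+n/4+\cdots)=O(n)$.

If the table of $V$ is empty, there is no admissible cycle. Otherwise we reverse the recursion. Given the selected entry for $S_A$, the leader $\ell(A)$ broadcasts in $H[S_A]$ the entries that its recipe selects for the sets $Y_{A_i}$. Each $\ell(A_i)$ then broadcasts the entries that its recipe selects for its light children, and these children continue in parallel. This sends only entries of tables that were sent before, so it also takes $O(n)$ rounds.

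By Lemma \ref{lem:combine} and induction, the union of the selected sets $P_0$ is a real piece of $V$ of nonzero type. It is therefore an admissible cycle of $G$. The selected sets are disjoint, so they contain $n$ edges in all. Broadcasting them takes $O(n)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
By Lemmas \ref{lem:ph1}--\ref{lem:ph3}, the algorithm is correct and takes
\[
O\!\left(\lambda n+\frac M{\lambda\log n}+\frac{M\log q}{\log^2 n}\right)
\]
rounds. The first term is $O(\sqrt{mn})$. If $\lambda=\lfloor\log n\rfloor$, the second term is $O(M/\log^2 n)$. Otherwise it is $O(\sqrt{mn})$, because $M\le2m\log n$. Finally, $\log q$ is $O(1)$ for HC and $O(\log\log n)$ for OHC.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
There is a constant $c_0$ such that the following holds for all large $n$ and all $m$ with $c_0n\le m\le\binom n2$. On connected graphs with $n$ nodes and at most $m$ edges, a randomized algorithm needs, in the worst case,
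\begin{enumerate}
\item $\Omega(M/\log^2 n)$ rounds for HC, even when the diameter is $O(1)$;
\item $\Omega(M\log\log n/\log^2 n)$ rounds for OHC, even when the diameter is $O(\log n)$ and there are $O(\log n/\log\log n)$ waypoints.
\end{enumerate}
Both bounds hold for deciding whether an admissible cycle exists. They also hold for finding one when it is promised to exist.
\end{theorem}

We reduce from set disjointness.

\begin{fact}[\cite{KS,Razborov}]\label{f:disj}
Suppose that Alice and Bob hold subsets $x$ and $y$ of a set $U$. To decide whether $x\cap y=\emptyset$ with probability at least $2/3$, they must exchange $\Omega(|U|)$ bits in the worst case, even with shared coins.
\end{fact}

We will take $|U|=\Omega(M)$. Each player stores a set in a digraph, so that a path through the digraph selects one element. The two selected elements are compared across $O(\log n)$ edges for HC, and across $O(\log n/\log\log n)$ edges for OHC.

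\subsection{From Constrained Paths to Hamiltonian Cycles}

Let $\Gamma$ be a digraph without loops or parallel arcs, with two distinct vertices $s$ and $t$. Let $\mathcal Z$ be a family of nonempty subsets of $V(\Gamma)\setminus\{s,t\}$, called \emph{constraints}. An $s$--$t$ path is \emph{valid} if it contains exactly one vertex of each constraint. Put $\sigma=|V(\Gamma)|+\sum_{Z\in\mathcal Z}|Z|$, and suppose that each vertex lies in at most $\Delta$ constraints.

The next lemma uses gadgets of the kind that is standard in NP-hardness proofs. We need the number of nodes to be independent of the number of arcs.

\begin{lemma}\label{lem:gadget}
There is a simple graph $G(\Gamma)$, whose nodes include $V(\Gamma)$, with the following properties.
\begin{enumerate}
\item[(a)] It has $O(\sigma)$ nodes, one edge for each arc of $\Gamma$, and $O(\sigma)$ other edges. The nodes and the other edges do not depend on the arcs of $\Gamma$.
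\item[(b)] Every Hamiltonian cycle, read from $s$ in a suitable direction, meets $V(\Gamma)$ first in the vertices of a valid path, in order, and then in the remaining vertices. Every valid path arises in this way.
\item[(c)] If $\Gamma$ has diameter $O(1)$ when directions are ignored, then $G(\Gamma)$ has diameter $O(\Delta+1)$.
\item[(d)] Let every vertex and every constraint be owned by Alice or Bob. Suppose that $\gamma$ arcs join vertices with different owners, and that $\gamma'$ pairs $(Z,v)$ with $v\in Z$ have different owners. Then the nodes of $G(\Gamma)$ can be divided between the players with at most $\gamma+2\gamma'+3$ crossing edges. The ends of the edge for an arc have the same owners as the ends of that arc.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a return track.} We add a \emph{slot} for each $v\in V(\Gamma)\setminus\{s,t\}$ and for each constraint. A slot has two new vertices, an entry $c$ and an exit $c'$.
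\begin{itemize}
\item The slot of $v$ has arcs $c\to c'$, $c\to v$ and $v\to c'$. We call $c\to v$ the \emph{pickup arc} of $v$.
\item The slot of $Z$ has parallel arcs $g_{Z,v}$ from $c$ to $c'$, one for each $v\in Z$.
\end{itemize}
List the slots with Alice's first. Add an arc from $t$ to the first entry, from each exit to the next entry, and from the last exit to $s$.

Every directed Hamiltonian cycle uses all these linking arcs. In the slot of $v$, it may use $c\to c'$. If it does not, it must leave $c$ for $v$ and enter $c'$ from $v$. So the cycle runs from $t$ through all the slots to $s$, and returns to $t$ along a path of $\Gamma$. It uses the pickup arcs of exactly the vertices outside that path, and one arc in each constraint slot. Conversely, any $s$--$t$ path, with any choice of one arc in each constraint slot, gives such a cycle.

\emph{Step 2: enforcing the constraints.} For each pair $(Z,v)$ with $v\in Z$, we require that exactly one of $g_{Z,v}$ and the pickup arc of $v$ be used. This says that $g_{Z,v}$ is used if and only if $v$ is on the path. These requirements can all be met exactly when the path is valid.

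To force the use of exactly one of two arcs $e=(u,w)$ and $g=(u',w')$, delete both. Add three vertices with arcs $z_1\leftrightarrow z_2\leftrightarrow z_3$, and add the arcs
\[
u\to z_1,\quad z_3\to w,\quad u'\to z_3,\quad z_1\to w'.
\]
To visit $z_2$, a Hamiltonian cycle must contain $z_1z_2z_3$ or $z_3z_2z_1$. It therefore contains exactly one of the paths $uz_1z_2z_3w$ and $u'z_3z_2z_1w'$. So the new Hamiltonian cycles correspond to the old ones that use exactly one of $e$ and $g$, and the order of the old vertices is preserved.

Apply this to the pairs $(Z,v)$ one at a time, with $e$ the pickup arc of $v$ and $g=g_{Z,v}$. The arc $u\to z_1$ is used exactly when $e$ was, and it serves as the pickup arc of $v$ in later applications. At the end no parallel arcs remain.

\emph{Step 3: removing directions.} Replace each vertex $v$ by an undirected path $v^{\rm in},v,v^{\rm out}$, and each arc $u\to v$ by the edge $u^{\rm out}v^{\rm in}$. The middle nodes have degree two, so every Hamiltonian cycle contains all these paths. Every other edge joins an out-node to an in-node, so the paths are all traversed in the same direction. Thus the undirected Hamiltonian cycles correspond to the directed ones. This proves (a) and (b).

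The gadgets of Step 2 for a fixed $v$ form a chain of length at most $\Delta$ attached to $v$. Each slot vertex is adjacent to a vertex of $\Gamma$ or to a gadget. Every node is therefore within distance $O(\Delta+1)$ of $V(\Gamma)$, which gives (c).

For (d), give each slot to the owner of its vertex or constraint, and give the gadget for $(Z,v)$ to the owner of $v$. Keep each path of Step 3 on one side. The crossing edges come from the $\gamma$ arcs of $\Gamma$, from two arcs for each of the $\gamma'$ pairs, and from at most three linking arcs.
\end{proof}

\subsection{Storing a Set in a Digraph}

Let $N=2^L$ with $L$ even, and let $d$ be an integer with $1\le d\le N/4$. Put
\[
\tau=\left\lfloor\tfrac12\log(N/d)\right\rfloor\ge1,\qquad U=\{0,1\}^L\times[d]\times[\tau].
\]
Note that $d\tau2^\tau\le d4^\tau\le N$. For $x\subseteq U$, the digraph $\Gamma_x$ has the following parts.
\begin{enumerate}
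\item An \emph{out-tree} on the binary strings of length at most $L$, with arcs from each string to its one-bit extensions. Its root is the \emph{entrance}. Its leaves are the \emph{rows}.
\item An \emph{in-tree}, which is a second copy with the arcs reversed. We fix $d\tau$ of its leaves, call them \emph{columns}, and name them by the pairs $(j,h)\in[d]\times[\tau]$.
\item A vertex $v_{j,J}$ for each $j\in[d]$ and $J\subseteq[\tau]$, with an arc to column $(j,h)$ for every $h\in J$.
\item For each row $i$ and each $j\in[d]$, a \emph{data arc} from $i$ to $v_{j,J}$, where $J=\{h:(i,j,h)\in x\}$.
\item After the root of the in-tree, layers $\{o^x_{\ell,0},o^x_{\ell,1}\}$ for $\ell=1,\dots,2L$, and then an \emph{exit} vertex. All arcs are present from the root to the first layer, from each layer to the next, and from the last layer to the exit.
\end{enumerate}
The superscript on $o^x$ only names the copy. Only the $Nd$ data arcs depend on $x$.

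The \emph{address} of $(i,j,h)\in U$ is the string $i$ followed by the string of the leaf $(j,h)$. Addresses have $2L$ bits, and different elements have different addresses.

For $\ell\in[L]$, let $W_\ell$ be the set of strings of length $\ell$ in the out-tree that end in $1$. Let $W_{L+\ell}$ be the corresponding set in the in-tree. The constraints of $\Gamma_x$ are $W_\ell\cup\{o^x_{\ell,0}\}$ for $\ell\in[2L]$. The number of vertices, the number of non-data arcs and the total size of the constraints are all $O(N)$.

\begin{lemma}\label{lem:store}
A valid path from the entrance to the exit through $o^x_{1,\beta_1},\dots,o^x_{2L,\beta_{2L}}$ exists if and only if $\beta_1\cdots\beta_{2L}$ is the address of an element of $x$.
\end{lemma}

\begin{proof}
A path from the entrance to the exit contains one row $i$ and one column $(j,h)$. It can join them exactly when $(i,j,h)\in x$. In the two trees it visits exactly the prefixes of the two leaf strings. So it meets $W_\ell$ once if bit $\ell$ of the address is $1$, and it avoids $W_\ell$ otherwise. Constraint $\ell$ therefore holds exactly when $\beta_\ell$ equals that bit.
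\end{proof}

We say that such a path \emph{selects} the address $\beta_1\cdots\beta_{2L}$. In both constructions below, Alice owns $\Gamma_x$ and its constraints, and Bob owns a disjoint digraph $\Gamma_y$ and its constraints. The vertex $s$ is the entrance of $\Gamma_x$. There is an arc from the exit of $\Gamma_x$ to the entrance of $\Gamma_y$.

\subsection{The Construction for HC}

Let $t$ be the exit of $\Gamma_y$. For each $\ell\in[2L]$, add the constraint $\{o^x_{\ell,0},o^y_{\ell,1}\}$, owned by Alice. Call the result $\Gamma$.

\begin{lemma}\label{lem:hc}
The graph $G(\Gamma)$ is Hamiltonian if and only if $x\cap y\ne\emptyset$. Moreover $\sigma=O(N)$, $\Delta\le2$, and $O(L)$ edges cross between the players.
\end{lemma}

\begin{proof}
The new constraint for $\ell$ holds exactly when the two selected addresses agree in bit $\ell$. The first claim follows from Lemma \ref{lem:store} and Lemma \ref{lem:gadget}(b). The bounds on $\sigma$ and $\Delta$ are immediate. For the cut, apply Lemma \ref{lem:gadget}(d) with $\gamma=1$ and $\gamma'=2L$.
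\end{proof}

\subsection{The Construction for OHC}

We now encode an address by the order in which the crossing edges are used. Split each address into four \emph{quarters} of $L/2$ bits. Let $r$ be the least integer with $r!\ge2^{L/2}$, so $r=O(L/\log L)$. Fix distinct permutations $\pi_a$ of $[r]$, one for each $a\in\{0,1\}^{L/2}$.

Alice gets vertices $p_1,\dots,p_{4r+1}$, which are the waypoints, numbered in this order. Put $t=p_{4r+1}$. Bob gets vertices $p'_1,\dots,p'_{4r}$. Add an arc from the exit of $\Gamma_y$ to $p_1$, and the arcs $p'_k\to p_{k+1}$. For $g\in[4]$ and $w\in[r]$, add a \emph{wire} $u_{g,w}\to u'_{g,w}$ from a new vertex of Alice to a new vertex of Bob.

Write each $k\in[4r]$ as $k=(g-1)r+w$ with $g\in[4]$ and $w\in[r]$. For each $a\in\{0,1\}^{L/2}$, give Alice a vertex $\alpha_{k,a}$ and Bob a vertex $\alpha'_{k,a}$, with arcs
\[
p_k\to\alpha_{k,a}\to u_{g,\pi_a(w)},\qquad
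u'_{g,\pi_a(w)}\to\alpha'_{k,a}\to p'_k.
\]
Give Alice the constraint $\{p_k\}$. For each $i\in[L/2]$, with $\ell=(g-1)L/2+i$, add the constraints
\[
\{\alpha_{k,a}:a_i=1\}\cup\{o^x_{\ell,0}\},\qquad
\{\alpha'_{k,a}:a_i=1\}\cup\{o^y_{\ell,0}\}.
\]
Alice owns the first and Bob the second. Call the result $\Gamma$.

\begin{lemma}\label{lem:ohc}
The graph $G(\Gamma)$ has an admissible cycle if and only if $x\cap y\ne\emptyset$. Moreover $\sigma=O(N)$, $\Delta=O(L)$, and $O(L/\log L)$ edges cross between the players.
\end{lemma}

\begin{proof}
A valid path crosses $\Gamma_x$ and $\Gamma_y$, and selects an address in each. It then enters $p_1$, visits all the waypoints, and ends at $p_{4r+1}$. In the corresponding Hamiltonian cycle, read in the direction of the path, the next waypoint after $p_{4r+1}$ is $p_1$. Since there are at least three waypoints, the opposite direction cannot give the required order. So the cycle is admissible exactly when the path visits $p_1,\dots,p_{4r+1}$ in this order.

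Consider a valid path that does so. Fix $g$, and let $a$ and $a'$ be quarter $g$ of the addresses selected in $\Gamma_x$ and $\Gamma_y$. Let $w\in[r]$ and $k=(g-1)r+w$. The path contains exactly one vertex $\alpha_{k,\cdot}$, namely the successor of $p_k$. It enters $p_{k+1}$ from $p'_k$, so it contains exactly one vertex $\alpha'_{k,\cdot}$, namely the predecessor of $p'_k$. The constraints force these vertices to be $\alpha_{k,a}$ and $\alpha'_{k,a'}$.

Between two consecutive waypoints the path crosses exactly one wire. Between $p_k$ and $p_{k+1}$, this wire follows $\alpha_{k,a}$ and precedes $\alpha'_{k,a'}$. Hence $\pi_a(w)=\pi_{a'}(w)$. This holds for every $w$, so $a=a'$. It also holds for every $g$, so the two addresses are equal. By Lemma \ref{lem:store}, $x\cap y\ne\emptyset$.

Conversely, select the address of a common element in both digraphs. For $k=(g-1)r+w$, go from $p_k$ to $p_{k+1}$ through $\alpha_{k,a}$ and $\alpha'_{k,a}$, where $a$ is quarter $g$ of the address. Since $\pi_a$ is a permutation, no wire is used twice. We obtain a valid path with the waypoints in the required order.

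The new vertices, arcs and constraints have total size $O(rL\sqrt N)=O(N)$. Each vertex lies in at most $\max\{r+1,L/2\}$ constraints. For the cut, apply Lemma \ref{lem:gadget}(d) with $\gamma=8r+2$ and $\gamma'=0$.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
In either construction, give each player a \emph{hub} vertex with an arc from each other vertex of that player. A hub has no outgoing arc in $\Gamma$, so the valid paths do not change. When directions are ignored, $\Gamma$ now has diameter at most $5$. By Lemma \ref{lem:gadget}(c), $G(\Gamma)$ is connected and has the claimed diameter.

The graph has at most $c_1N$ nodes for an absolute constant $c_1\ge1$. Let $N$ be the largest power of $4$ with $c_1N\le n$, so $N=\Theta(n)$. To reach exactly $n$ nodes, first give Alice more vertices of $\Gamma$, each with only an arc to her hub. Each adds nine nodes and $O(1)$ edges to $G(\Gamma)$. Then subdivide the edge $s^{\rm in}s$ at most eight times. This edge lies on every Hamiltonian cycle, so the answer is unchanged.

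The graph now has at most $2Nd+c_2n$ edges for an absolute constant $c_2$, and the exact number does not depend on $x$ or $y$. Put
\[
c_0=\max\{4,2c_2\},\qquad d=\min\left\{\left\lfloor\frac m{4N}\right\rfloor,\frac N4\right\}.
\]
Then $d\ge1$, and there are at most $m$ edges. Also $Nd\ge\min\{m/8,N^2/4\}=\Omega(m)$. Since $\tau\ge1$ and $N/d\ge4N^2/m=\Omega(n^2/m)$, we have $\tau=\Omega(\log(n^2/m))$. Hence
\[
|U|=Nd\tau=\Omega(M).
\]

Only edges inside Alice's side depend on $x$, and only edges inside Bob's side depend on $y$. Let $b$ be the number of crossing edges. The players can simulate a $T$-round algorithm by exchanging the $O(Tb\log n)$ bits sent over those edges. By Lemmas \ref{lem:hc} and \ref{lem:ohc}, an algorithm that decides whether an admissible cycle exists lets them decide disjointness.

Now suppose that the algorithm is only required to find a cycle when one exists. The players stop the simulation after $T$ rounds and check the output. Bob checks that the outputs of his nodes are consistent and form disjoint paths that cover his side, each path continuing through a crossing edge at both ends. He reports failure, or sends Alice the resulting pairs of crossing edges. Alice owns all the waypoints, so she can then tell whether the whole output is an admissible cycle. This costs $O(\log^2 n)=o(|U|)$ more bits. The check never passes for disjoint sets, and it passes with probability at least $2/3$ for intersecting sets.

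In both cases Fact \ref{f:disj} gives $T=\Omega(M/(b\log n))$. We have $b=O(\log n)$ for HC and $b=O(\log n/\log\log n)$ for OHC. In the latter case there are $4r+1=O(\log n/\log\log n)$ waypoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are given by Theorem \ref{thm:lb}. For $0<z\le n^2/2$, the function $z\log(n^2/z)$ is within a constant factor of the increasing function $z\log(en^2/z)$. So the bounds of Theorem \ref{thm:ub} also hold for graphs with at most $m$ edges.

It remains to show that $\sqrt{mn}=O(M/\log^2 n)$. If $n\log^2 n\le m\le n^{3/2}$, then $\sqrt{mn}\le m/\log n\le2M/\log^2 n$. If $m>n^{3/2}$, then $\sqrt{mn}\le m/n^{1/4}\le M/n^{1/4}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For $m\ge n\log^2 n$, and with free local computation, finding a Hamiltonian cycle is faster in the worst case than collecting the graph by a factor $\Theta(\log n)$. With ordered waypoints the factor is $\Theta(\log n/\log\log n)$. In both cases the factor is the number of edges that a cut needs before the cycle can carry $\log n$ bits across it.

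Three questions remain. First, can the term $\sqrt{mn}$ in Theorem \ref{thm:ub} be replaced by $n$? This would extend Theorem \ref{thm:main} down to $m=n\log n$. Second, can HC be solved in $O(D)+o(n)$ rounds when $m=O(n)$? This is what remains of the $O(D)+o(m)$ question in \cite{CFPP}. For $m=c_0n$ our lower bound is $\Omega(n/\log n)$. Third, can the same round bounds be reached with $o(n)$ words of memory per node, in addition to its input?

\end{document}
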